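\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Sparse-penalized deep neural networks under weak dependence:
a short proof of the oracle inequality, with the sharp decay condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
We revisit the oracle inequality of Kengne and Wade for sparse-penalized deep
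neural networks trained on a $\psi$-weakly dependent process. It was stated for
polynomially decaying dependence coefficients $\epsilon(r)$. In that form it is
false, as a noiseless example shows. For integrable inputs, we prove it with
the original estimator, tuning parameters and leading constant whenever
$\log(1/\epsilon(r))/\log^2 r\to\infty$. The example works for every sequence
$\epsilon$ violating this condition. The proof is short and uses no
concentration inequality, covering number theorem or coupling theorem.

\section{Introduction}
Deep neural networks (DNNs) are now a standard tool for prediction, and
sparsity is one of the main ways to control their statistical error. We refer to
\cite{SH,OK} for independent data and to \cite{KFK,KW,KWloss,KWmix,KWgen} for
time series.

Let $Z_t=(X_t,Y_t)$, $t\in\Z$, be a stationary process with values in
$\mathcal Z=\mathcal X\times\mathcal Y\subset\R^d\times\R$, observed at times
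$1,\dots,n$. Given a loss $\ell$ and a class of networks $\Hn$, the
sparse-penalized DNN (SPDNN) estimator is any measurable choice of
\begin{equation}\label{est}
\widehat h_n\in\argmin_{h\in\Hn}\Big[\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)+J_n(h)\Big],
\qquad J_n(h)=\lambda_n\|\theta(h)\|_{\clip,\tau_n}.
\end{equation}
Here $\theta(h)$ lists the parameters of $h$, and
$\|\theta\|_{\clip,\tau}=\sum_j(|\theta_j|/\tau\wedge1)$ is the clipped $L_1$
norm of \cite{Zh}.

Oracle inequalities for (\ref{est}) are due to Ohn and Kim \cite{OK} for
independent data and to Kurisu, Fukami and Koike \cite{KFK} under
$\beta$-mixing. The main theorem of Kengne and Wade \cite[Theorem 4.1]{KW}
(we always refer to the arXiv version of March 2023) states one for regression
under $\psi$-weak dependence with $\epsilon(r)=O(r^{-\gamma})$, $\gamma>3$.
Their later papers treat stretched-exponential coefficients with restricted
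network sizes \cite{KWloss}, strong mixing \cite{KWmix}, and processes assumed
to satisfy a Bernstein inequality \cite{KWgen}. All these works start from a
deviation inequality that is imported or assumed. In \cite{KW} it is combined
with a four-term decomposition, a covering bound from \cite{OK}, a peeling over
the values of the penalty, and an integration of tails in three regimes.

Our contributions are the following.
\begin{itemize}
\item[(i)] \textbf{A short proof for regression.} Theorem \ref{main} gives the
conclusion of \cite[Theorem 4.1]{KW} for the whole range of parameters allowed
there, under a corrected dependence assumption. We round the parameters, compare
a thinned sample with an independent one, and apply Jensen's inequality.
\item[(ii)] \textbf{Necessity of a correction.} We do not prove the statement
under its printed hypotheses, because Theorem \ref{counter} refutes it. That
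theorem also shows that our decay condition is the weakest possible.
\item[(iii)] \textbf{Classification.} Both arguments carry over to
margin-based losses.
\end{itemize}

Several ingredients are classical. Reading a penalty as a code length in an
exponential bound is Barron's complexity regularization \cite{Ba}, used for
dependent data in \cite{MM,KN}. Networks are perturbed layer by layer in
\cite{SH,OK}. Comparison with an independent sample is standard under
$\beta$-mixing \cite{Yu} and $\tau$-dependence \cite{DP}; see \cite{HLMH,BKL}
for recent results on networks under coupling-type conditions. We derive such a
comparison from covariance bounds alone, by Lindeberg's replacement method
(compare \cite{BDLR}). The counterexample stores the past at small scales, an
idea familiar from \cite{An}.

Sections \ref{sec:ass} and \ref{sec:dnn} fix the assumptions and the networks.
The results are stated in Sections \ref{sec:reg} and \ref{sec:cla}, and proved
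in Section \ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:ass}
We write $\|\cdot\|$ for the $\ell^1$ norm, $\lip$ for the associated Lipschitz
constant, $|\cdot|_2$ for the Euclidean or Frobenius norm, and $\|\cdot\|_0$ for
the number of nonzero entries. The relation $a_n\lesssim b_n$ means
$a_n=O(b_n)$, and $a_n\asymp b_n$ means that also $b_n\lesssim a_n$. The letter
$C$ denotes a constant that may change from line to line. Such constants, and the
meaning of ``large $n$'', depend only on the constants and sequences in the
hypotheses.

\begin{Def}[\cite{DL}]\label{def}
Let $\epsilon(r)$, $r\ge1$, decrease to zero. The process $(Z_t)$ is
$(\psi,\epsilon)$-weakly dependent if
\[
|\cov(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v}))|
\le\psi(\lip(g_1),\lip(g_2),u,v)\,\epsilon(r)
\]
whenever $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$,
$\|g_j\|_\infty\le1$ and $\lip(g_j)\le1$.
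\end{Def}
The four standard choices, called $\theta$-, $\eta$-, $\kappa$- and
$\lambda$-weak dependence, are
\begin{equation}\label{psi}
\psi(a,b,u,v)=vb,\qquad ua+vb,\qquad uvab,\qquad ua+vb+uvab.
\end{equation}
The assumptions of \cite{KW} are as follows.
\begin{itemize}
\item[\textbf{(A1)}] The activation function $\sigma$ is $C_\sigma$-Lipschitz.
\item[\textbf{(A2)}] The loss is bounded and $\mathcal K_\ell$-Lipschitz on
$[-F,F]\times\mathcal Y$, where $F$ bounds the networks.
\item[\textbf{(A3)}] $(Z_t)$ is stationary, ergodic and $(\psi,\epsilon)$-weakly
dependent, with $\epsilon(r)=O(r^{-\gamma})$ for some $\gamma>3$.
\end{itemize}
Minor differences from the wording of \cite{KW} are dealt with in Remark
\ref{literal}. We replace (A3) by:
\begin{itemize}
\item[\textbf{(A3$^*$)}] $(Z_t)$ is stationary and $(\psi,\epsilon)$-weakly
dependent, $\E\|X_0\|\le C$, $\psi(a,b,u,1)\le Cu$ for $a,b\le1$, and
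\begin{equation}\label{decay}
\text{for every }A>0,\qquad \epsilon(r)\le e^{-A\log^2r}\quad\text{for all large }r.
\end{equation}
\end{itemize}
The essential change is (\ref{decay}), which holds for geometric and
stretched-exponential decay. The bound on $\psi$ holds for all of (\ref{psi}).
The moment condition is not printed in \cite{KW}, but the covering bound used
there comes from \cite{OK}, where $\mathcal X=[0,1]^d$.

\section{Deep neural networks}\label{sec:dnn}
A network of depth $l\ge1$ is given by matrices $M_j=(W_j\ \mathbf b_j)$,
$1\le j\le l+1$, of weights and shifts. It computes
\begin{equation}\label{net}
u_0=(x,1),\qquad u_j=(\sigma(M_ju_{j-1}),1)\quad(1\le j\le l),\qquad
h(x)=M_{l+1}u_l\in\R,
\end{equation}
where $\sigma$ acts coordinatewise. Its width is the largest number of rows of
$M_1,\dots,M_l$, and $\theta(h)$ lists the entries of all the $M_j$. The class
$\Hn=\mathcal H_\sigma(L_n,N_n,B_n,F)$ consists of the networks with depth at
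most $L_n$, width at most $N_n$, parameters in $[-B_n,B_n]$, and $|h|\le F$ on
$\mathcal X$. We may take $L_n,N_n$ to be positive integers. As in \cite{KW},
$F>0$ is fixed and
\begin{equation}\label{sizes}
L_n\lesssim\log n,\quad N_n\lesssim n^{\nu_1},\quad 1\le B_n\lesssim n^{\nu_2},\quad
\lambda_n\asymp\frac{(\log n)^{\nu_3}}{n^{\nu_4}},\quad
\beta_n=\frac{(\log n)^{\nu_5}}{n^{\nu_6}},
\end{equation}
with $\nu_1,\dots,\nu_6>0$. Put $Q_n=(L_n+1)((N_n+1)B_n)^{L_n+1}$, so that
$\log Q_n\lesssim\log^2n$.

\section{Nonparametric regression}\label{sec:reg}
Here $\ell(u,y)=(y-u)^2$ and, for some $\rho,H^*>0$,
\begin{equation}\label{model}
Y_t=h^*(X_t)+\xi_t,\qquad \|h^*\|_\infty\le H^*,\qquad
\E e^{s\xi_t}\le e^{s^2\rho^2/2}\quad(s\in\R),
\end{equation}
with $\xi_t$ independent of $X_t$. Set $R(h)=\int(h-h^*)^2\,dP_{X_0}$ and, as in
\cite{KW}, $K_n=\sqrt{32\rho^2\log n}\vee H^*$.

\begin{thm}\label{main}
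Assume (A1), (A3$^*$), (\ref{model}) and (\ref{sizes}) with $\nu_4,\nu_6<1$.
Let $\tau_n\le\beta_n/(16K_nQ_n)$. Then, for large $n$,
\begin{equation}\label{oracle}
\E R(\widehat h_n)\le2\Big(\inf_{h\in\Hn}\{R(h)+J_n(h)\}\vee\beta_n\Big).
\end{equation}
\end{thm}

Theorem 4.1 of \cite{KW} asserts (\ref{oracle}) under (A1)--(A3), with a
constant in front of $\beta_n$; its argument is also for large $n$. It requires
$\nu_6<1/2$ and $\nu_4+\nu_6\le1$, with $\nu_5>1-\nu_3$ in the case of equality.
We need neither these restrictions nor (A2). The next result shows that
(\ref{decay}) is needed.

\begin{thm}\label{counter}
Let $\epsilon$ decrease to zero and violate (\ref{decay}); for instance,
$\epsilon(r)=r^{-\gamma}$ with any $\gamma>0$. Take $d=2$,
$\mathcal Z=[-1,1]^3$, $\sigma(x)=(-1)\vee(x\wedge1)$, $F=1$, $B_n=n$ and any
$N_n\ge1$. There are depths $L_n\asymp\log n$ and a stationary ergodic process
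such that:
\begin{itemize}
\item[(a)] it is $(\psi,\epsilon)$-weakly dependent for each $\psi$ in
(\ref{psi}), and satisfies (\ref{model}) with $h^*(x)=\mathrm{sign}(x_1)$ and
$\xi_t=0$;
\item[(b)] for infinitely many $n$, and all $\lambda_n>0$ and $0<\tau_n\le1$,
\[
\E R(\widehat h_n)\ge\frac1{96\log n},\qquad
\inf_{h\in\Hn}\{R(h)+J_n(h)\}\le\frac1{n^2}+(L_n+2)\lambda_n.
\]
\end{itemize}
Under (\ref{sizes}), inequality (\ref{oracle}) therefore fails even if its right
side is multiplied by an arbitrary constant.
\end{thm}

\begin{rmrk}\label{literal}
With $\epsilon(r)=r^{-4}$, the example satisfies (A1)--(A3). It also meets the
strictest reading of \cite{KW}, in which $\sigma$ is bounded, the loss is bounded
and Lipschitz on all of $\R\times\mathcal Y$, and the $g_j$ in Definition
\ref{def} may have any finite sup-norm. Indeed, our $\sigma$ is bounded, the loss
$(y-u)^2\wedge4$ gives the same estimator, and our proof of $\kappa$-weak
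dependence does not use the sup-norms.

The argument of \cite{KW} breaks down in the bound on its term $A_{2,n}$. An
exponential inequality is applied there with the same constants for all $h$ and
$n$. But the available bound on the dependence coefficients of the loss of $h$
carries the factor $\lip(h)$, which can be as large as $e^{c\log^2n}$ on $\Hn$.
Polynomial decay does suffice for $\beta$-mixing coefficients; see Remark
\ref{mixing}.
\end{rmrk}

\section{Binary time series classification}\label{sec:cla}
Now $\mathcal Y=\{-1,1\}$ and the loss is $\ell(yu)$. Suppose that
$h\mapsto\E\ell(Y_0h(X_0))$ has a minimizer $h^*_\ell$ among measurable functions
with $\|h_\ell^*\|_\infty\le H^*$, and let
$\mathcal E(h)=\E\ell(Y_0h(X_0))-\E\ell(Y_0h^*_\ell(X_0))$.

\begin{thm}\label{class}
Assume (A1), (A3$^*$) and (\ref{sizes}) with $\nu_6<1/2$ and $\nu_4+\nu_6<1$.
Let $\ell$ be $\mathcal K_\ell$-Lipschitz and
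$\tau_n\le\beta_n/(4\mathcal K_\ell Q_n)$. Then, for large $n$,
\[
\E\,\mathcal E(\widehat h_n)\le\inf_{h\in\Hn}\{\mathcal E(h)+J_n(h)\}+C\beta_n.
\]
Moreover, Theorem \ref{counter} holds for the hinge loss, with $\mathcal E$ in
place of $R$.
\end{thm}
This by-product corresponds to \cite[Theorem 5.1]{KW}, with $\lambda_n$ as in
(\ref{sizes}). For classification we do not treat the boundary case
$\nu_4+\nu_6=1$, and our $C$ is not universal.

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Proof of Theorem \ref{main}}
The first lemma turns the penalty into a code length.

\begin{lem}\label{round}
Let $1/n\le\delta\le1$ and $\tau_n\le\delta/Q_n$. There is a finite family $\G$
of functions $f:\R^d\to[-F,F]$ with $\lip(f)\le e^{C\log^2n}$, and there are
weights $w(f)\ge0$ with $\sum_{f\in\G}e^{-w(f)}\le1$, such that each $h\in\Hn$
has an $f\in\G$ satisfying
\[
|h(x)-f(x)|\le C\delta(1+\|x\|)\ \text{ on }\mathcal X,\qquad
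w(f)\le C(\log n)^3\big(1+\|\theta(h)\|_{\clip,\tau_n}\big).
\]
\end{lem}

\begin{proof}
Drop the index $n$ and put $c=C_\sigma\vee1$. Adding zero parameters, we may
assume that every hidden layer has width $N$. A network then has at most
$p=(d+1)L(N+1)^2$ parameters.

For $\eta\le1$, let $h'$ be obtained by rounding the parameters of $h$ towards
zero to multiples of $\eta$. Put $s(\eta)=\|\theta(h)\|_{\clip,\eta}$, and let
$s_j$ be the contribution of $M_j$ to this sum. Entry by entry, we see that
\[
\|\theta(h')\|_0\le s(\eta),\qquad |M_j'|_2\le|M_j|_2\le B\sqrt{s_j},\qquad
|M_j-M_j'|_2\le\eta\sqrt{s_j}.
\]
With $\mu_j=2cB\sqrt{1+s_j}$ and $r=1+\|x\|+|\sigma(0)|\sqrt N$, (\ref{net}) gives
\[
|u_j|_2\le\tfrac12\mu_j|u_{j-1}|_2+r,\qquad
|u_j-u_j'|_2\le\mu_j\big(\eta|u_{j-1}|_2+|u_{j-1}-u'_{j-1}|_2\big).
\]
By induction, $|u_j|_2\le r\mu_1\cdots\mu_j$ and
$|u_j-u_j'|_2\le j\eta r\mu_1\cdots\mu_j$. The row $M_{l+1}$ has $N+1$ entries,
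and $\prod_{j\le l}(1+s_j)\le(1+s(\eta)/L)^L$ by the AM--GM inequality. Hence
\begin{equation}\label{pert}
|h(x)-h'(x)|\le B\sqrt{N+1}\,(L+1)\,\eta r\mu_1\cdots\mu_l
\le C(1+\|x\|)\,\eta Q\Big(\frac{2c\sqrt{1+s(\eta)/L}}{N+1}\Big)^L.
\end{equation}

Let $\eta_0=\delta/Q\ge\tau$. If the last fraction is at most $1$ for
$\eta=\eta_0$, use this mesh. Otherwise $p\le C(L+s(\eta_0))$, and we use
$\eta_1=\eta_0\lceil2c\sqrt{d+2}\rceil^{-L}$; the fraction never exceeds
$2c\sqrt{d+2}$, since $s(\eta)\le p$. In both cases $h'$ has parameters in
$\eta_1\Z\cap[-B,B]$, the error (\ref{pert}) is at most $C\delta(1+\|x\|)$, and
\[
\|\theta(h')\|_0\le C(L+s(\eta_0))\le C(L+\|\theta(h)\|_{\clip,\tau}).
\]

Index $\G$ by all networks $h'$ of depth at most $L$ with parameters on this
grid. Let $f$ be $h'$ truncated to $[-F,F]$, and set
$w(f)=\|\theta(h')\|_0\log(2Bp/\eta_1)+\log(eL)$. Truncation does not increase
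the distance to $h$ on $\mathcal X$. Also $\lip(f)\le B(cNB)^L$ and
$\log(2Bp/\eta_1)\le C\log^2n$. Finally, the grid has at most $2B/\eta_1$ nonzero
points, so $\sum_fe^{-w(f)}\le L(1+1/p)^p/(eL)\le1$.
\end{proof}

The second lemma is the only place where weak dependence is used. Let $(Z_i^*)$
be i.i.d.\ copies of $Z_0$, independent of the process.

\begin{lem}\label{dec}
Let $\Phi:(\R^{d+1})^m\to[-1,1]$ be $1$-Lipschitz, and let $t_{i+1}-t_i\ge q$
for $1\le i<m$. For every integer $k\ge1$,
\[
|\E\Phi(Z_{t_1},\dots,Z_{t_m})-\E\Phi(Z_1^*,\dots,Z_m^*)|
\le Cm^2\big(k^{-1}+k^{2d+3}\epsilon(q)\big).
\]
\end{lem}

\begin{proof}
Put $\Phi_i(z_1,\dots,z_i)=\E\Phi(z_1,\dots,z_i,Z^*_{i+1},\dots,Z_m^*)$ and
$U_i=(Z_{t_1},\dots,Z_{t_{i-1}})$. The difference to be bounded equals
\begin{equation}\label{tele}
\sum_{i=2}^m\E\big[\Phi_i(U_i,Z_{t_i})-\Phi_i(U_i,Z_i^*)\big].
\end{equation}
For each of the $(2k^2+1)^{d+1}$ points $v$ of $k^{-1}\Z^{d+1}\cap[-k,k]^{d+1}$,
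let $\chi_v(z)=\prod_j(1-k|z_j-v_j|)_+$. These functions are $k$-Lipschitz. Their
sum is at most $1$, and equals $1$ on $[-k,k]^{d+1}$. Therefore
\[
\Big|\Phi_i(u,z)-\sum_v\Phi_i(u,v)\chi_v(z)\Big|
\le\frac{d+1}k+\mathbf 1\{\|z\|>k\}\le\frac{d+1+\|z\|}k.
\]
As $\E\|Z_0\|\le C$, the $i$th term of (\ref{tele}) is within $C/k$ of
$\sum_v\cov(\Phi_i(U_i,v),\chi_v(Z_{t_i}))$. Definition \ref{def}, applied to
$\Phi_i(\cdot,v)$ and $\chi_v/k$, bounds each covariance by $Ckm\epsilon(q)$.
\end{proof}

We now prove the theorem. Apply Lemma \ref{round} with $\delta=\beta_n/K_n$.
Fix $0<a<1-(\nu_4\vee\nu_6)$, and put $q=\lceil n^a\rceil$ and
$m=\lfloor n/q\rfloor$. Write
\[
g_f(x,y)=(y-f(x))^2-(y-h^*(x))^2,\qquad \Gamma(f)=\tfrac23R(f).
\]

\medskip\noindent\textbf{Step 1: independent data.}
Let $f\in\G$ and $\Delta=f(X_0)-h^*(X_0)$, so that
$g_f(Z_0)=\Delta^2-2\xi_0\Delta$. Take $1/\alpha=12\rho^2\vee3(F+H^*)^2$. By
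(\ref{model}), and because $\alpha\Delta^2\le1/3$,
\[
\E[e^{-\alpha g_f(Z_0)}\mid X_0]\le e^{-5\alpha\Delta^2/6}\le1-\tfrac23\alpha\Delta^2.
\]
Consequently
\begin{equation}\label{mgf}
\E e^{-\alpha g_f(Z_0)}\le e^{-\alpha\Gamma(f)}.
\end{equation}
For $I\subset\{1,\dots,n\}$ with $|I|\ge m$, define
\[
D_I=\max_{f\in\G}\Big\{\Gamma(f)-\frac1{|I|}\sum_{i\in I}g_f(Z_i)-\frac{w(f)}{\alpha m}\Big\},
\]
and let $D_I^*$ be the same quantity for $(Z_i^*)$. Bounding the maximum by a
sum, (\ref{mgf}) gives $\E e^{\alpha|I|D_I^*}\le\sum_fe^{-w(f)}\le1$. By
Jensen's inequality, $\E D_I^*\le0$.

\medskip\noindent\textbf{Step 2: dependent data.}
Let $I$ be a residue class modulo $q$ in $\{1,\dots,n\}$. Up to an integrable
term that does not depend on $f$, $g_f(x,y)$ equals $f(x)^2-2yf(x)$. That term
cancels in $\E D_I-\E D_I^*$, so we drop it. Truncating $y$ to $[-n,n]$ then
changes each expectation by at most $2F\,\E Y_0^2/n$. The maximum becomes a
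function $\Phi$ of the sample such that $\lip(\Phi)$ and
$\|\Phi-\Phi(0)\|_\infty$ are at most $e^{C\log^2n}$. Step 1 and Lemma \ref{dec}
yield
\[
\E D_I\le C/n+e^{C\log^2n}\big(k^{-1}+k^{2d+3}\epsilon(q)\big).
\]
Choose $k=\lceil ne^{C\log^2n}\rceil$ with this $C$. Since $\log q\ge a\log n$,
(\ref{decay}) gives $\E D_I\le C/n$ for large $n$. The variable
$D=D_{\{1,\dots,n\}}$ is at most $\sum_I(|I|/n)D_I$, the sum being over the $q$
residue classes. So $\E D\le C/n$.

\medskip\noindent\textbf{Step 3: conclusion.}
By the choice of $a$,
\begin{equation}\label{small}
(\log n)^3/(\alpha m)=o(\lambda_n\wedge\beta_n).
\end{equation}
Let $h\in\Hn$, and let $f$ be given by Lemma \ref{round}. For large $n$ we have
$w(f)/(\alpha m)\le J_n(h)+o(\beta_n)$, uniformly in $h$. Also
$|\Gamma(h)-\Gamma(f)|\le C\delta$ and $|g_h-g_f|\le C\delta(1+|y|)(1+\|x\|)$ on
$\mathcal Z$. The definition of $D$ now gives, simultaneously for all $h\in\Hn$,
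\begin{equation}\label{unif}
\Gamma(h)\le\Big[\frac1n\sum_{i=1}^ng_h(Z_i)+J_n(h)\Big]+V,\qquad
V=D+o(\beta_n)+\frac{C\delta}n\sum_{i=1}^n(1+|Y_i|)(1+\|X_i\|).
\end{equation}
Since $\E[|Y_0|\mid X_0]\le C$ and $K_n\to\infty$, we have $\E V\le o(\beta_n)$.
Apply (\ref{unif}) to $\widehat h_n$. This network minimizes the bracket, and for
a fixed $h$ the bracket has expectation $R(h)+J_n(h)$. Hence
\[
\E R(\widehat h_n)\le\tfrac32\inf_{h\in\Hn}\{R(h)+J_n(h)\}+o(\beta_n).
\]
The last term is eventually at most $\beta_n/2$, and (\ref{oracle}) follows.
\qed

\begin{rmrk}\label{mixing}
Suppose that $\nu_6<1/2$ and $\nu_4+\nu_6\le1$, as in \cite{KW}. Then
(\ref{oracle}) also holds if, instead of (A3$^*$), the process is stationary,
$\E\|X_0\|\le C$, and its $\beta$-mixing coefficients are $O(r^{-\gamma})$ with
$\gamma>1$. Indeed, in Step 2 truncate $y$ at level $\log n$, which still costs
$O(1/n)$ by (\ref{model}). Then $\Phi$ oscillates by at most $C\log n/|I|$ in each
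variable. The laws of $(U_i,Z_{t_i})$ and $(U_i,Z_i^*)$ have the same first
marginal and are within $Cq^{-\gamma}$ in total variation. So (\ref{tele}) is at
most $Cq^{-\gamma}\log n$. This is $o(\beta_n)$ for $a$ in the nonempty interval
$\nu_6/\gamma<a<1-(\nu_4\vee\nu_6)$.
\end{rmrk}

\subsection{Proof of Theorem \ref{counter}}
The second coordinate of the input will carry the label multiplied by a sign that
rarely changes. Reading the label there is cheaper than computing $h^*$, but is
useless outside the sample.

\medskip\noindent\textbf{Step 1: the process.}
For some $A>0$, we have $\epsilon(r)>e^{-A\log^2r}$ for infinitely many $r$. Put
$l_n=\lceil2A\log n\rceil$ and $L_n=l_n+4$. Taking $n=\lfloor r/2\rfloor$, we get
$6n^{-l_n}\le\epsilon(2n)$ for infinitely many $n$. Starting from $n_0=b_0=1$,
choose $n_1,n_2,\dots$ among these integers so that
\[
n_k\ge(2/b_{k-1})\vee\exp(n_{k-1}^2),\qquad\text{where}\quad
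a_k=n_k^{-l_{n_k}},\quad b_k=a_k/n_k^4.
\]
Take mutually independent variables $Y_t$, $T_t$, $V_{k,t}$ ($t\in\Z$, $k\ge1$).
Here $Y_t$ is uniform on $\{-1,1\}$, $V_{k,t}$ is uniform on $[-1,1]$, and $T_t$ is
a positive integer with $P(T_t>k)=n_k^{-2}$. Thus
$P(T_t=k)\ge n_{k-1}^{-2}/2\ge1/(2\log n_k)$. Let $S_{k,t}$ be the sign of the
$V_{k,s}$ of largest modulus in the window $t-2n_k<s\le t$, and set
\[
X_t=Y_t\,\big(b_{T_t},\ a_{T_t}S_{T_t,t}\big).
\]
Then $Y_t=h^*(X_t)$. The process is a Bernoulli shift, so it is stationary and
ergodic.

\medskip\noindent\textbf{Step 2: weak dependence.}
We may take $s_u=0$ in Definition \ref{def}. Resampling all $V_{k,s}$ with $s\le0$
produces a copy $(Z_t')_{t\ge1}$ of $(Z_t)_{t\ge1}$ that is independent of
$(Z_t)_{t\le0}$. For $t\ge r$, we have $Z_t'=Z_t$ unless $2n_{T_t}>r$. In that case
$\|Z_t-Z_t'\|\le2a_{T_t}\le\epsilon(2n_{T_t})/3\le\epsilon(r)/3$. So, for any
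constant $c$, the covariance is at most
\[
\sup_{\mathcal Z^u}|g_1-c|\cdot v\,\lip(g_2)\,\epsilon(r)/3
\]
in absolute value. The choice $c=0$ gives $\theta$-weak dependence. The choice
$c=g_1(0)$ gives $\kappa$-weak dependence, because $|g_1-c|\le3u\,\lip(g_1)$. The
other two conditions in (\ref{psi}) follow, and (a) is proved.

\medskip\noindent\textbf{Step 3: the oracle.}
Let $n=n_k\ge3$ and $l=l_n$. Since $\sigma(n\sigma(s))=\sigma(ns)$, the function
$\sigma(n^j(c_1x_1+c_2x_2))$ with $|c_1|,|c_2|\le n$ is a network of width $1$ and
depth $j+1$, with at most $j+3$ nonzero parameters. In particular
$\sigma(n^{l+4}x_1)$ lies in $\Hn$ and has penalty at most $(l+6)\lambda_n$. Its
error at $X_0$ is zero if $T_0\le k$, and at most $1$ otherwise. This gives the
second inequality in (b).

\medskip\noindent\textbf{Step 4: the estimator.}
Let $\Omega_k$ be the event that $T_t\le k$ and $S_{k,t}=1$ for all $1\le t\le n$.
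The windows defining these $S_{k,t}$ have $3n-1$ points in their union and $n+1$ in
their intersection. With probability at least $1/6$, the $V_{k,s}$ of largest
modulus over the union is positive and has its index in the intersection. Hence
$P(\Omega_k)\ge(1-1/n)/6\ge1/12$.

On $\Omega_k$, the network $\sigma(n^l(nx_1+x_2))$ fits the sample exactly. Indeed,
$Y_t(nX_{t,1}+X_{t,2})$ is at least $nb_{k-1}-1\ge1$ if $T_t<k$, and at least
$a_k=n^{-l}$ if $T_t=k$. By (\ref{est}), it follows that
$\|\theta(\widehat h_n)\|_{\clip,\tau_n}\le l+3$.

If a weight matrix has clipped norm $s$, the moduli of its entries sum to at most
$n^s$: the sum is $\tau_ns\le1$ when $s<1$, and at most $ns\le n^s$ when $s\ge1$.
Multiplying over the layers gives $\lip(\widehat h_n)\le n^{l+3}$. So, on $\Omega_k$,
\[
|\widehat h_n(b_k,x_2)-\widehat h_n(-b_k,x_2)|\le2/n\le1,
\]
whereas the two values of $h^*$ differ by $2$. Given $T_0=k$, the input $X_0$ is
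uniform on the four points $(\pm b_k,\pm a_k)$. On these points $\widehat h_n$ has
mean absolute error at least $1/2$, hence mean squared error at least $1/4$. Thus
$R(\widehat h_n)\ge P(T_0=k)/4\ge1/(8\log n)$ on $\Omega_k$, which proves (b).
\qed

\subsection{Proof of Theorem \ref{class}}
We follow the proof of Theorem \ref{main} with
$g_f(x,y)=\ell(yf(x))-\ell(yh_\ell^*(x))$. Then $|g_f|\le b:=\mathcal K_\ell(F+H^*)$
and $|g_h-g_f|\le\mathcal K_\ell|h-f|$. Take
\[
\delta=\frac{\beta_n}{4\mathcal K_\ell},\qquad\alpha=\beta_n,\qquad
\Gamma(f)=\mathcal E(f)-b^2\beta_n,\qquad0<a<1-\nu_6-(\nu_4\vee\nu_6).
\]
For large $n$, (\ref{mgf}) follows from $e^{-s}\le1-s+s^2$ for $|s|\le1$. Step 2
applies with $\ell(yf(x))$ in place of $f(x)^2-2yf(x)$, and with $y$ truncated to
$[-1,1]$. The choice of $a$ gives (\ref{small}). So (\ref{unif}) holds with
$\E V\le C\beta_n$, and applying it to $\widehat h_n$ proves the inequality.

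For the last assertion, the hinge loss satisfies $(1-yu)_+=|y-u|$ when $y=\pm1$ and
$|u|\le1$. In the example, therefore, $h_\ell^*=h^*$ and
$\mathcal E(h)=\int|h-h^*|\,dP_{X_0}$ on $\Hn$. Steps 3 and 4 of the previous proof
bound this quantity as well. \qed

\end{document}
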